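# MULTIOBJECTIVE STOPPING OF A MARKOV CHAIN WITH NONNEGATIVE COSTS: A SHORT EXISTENCE PROOF BY FINITE ADDITIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Dufour and Piunovskiy on constrained optimal stopping of a discrete-time Markov chain with nonnegative costs. If the associated linear program is feasible, then it has the same value as the stopping problem, and one stationary randomized rule solves both. No transience, continuity or σ-finiteness is assumed. The proof enlarges the linear program to finitely additive functionals, where a minimizer exists by Tychonoff's theorem. An elementary splitting lemma then produces a stationary rule whose occupation measures lie below this minimizer. The argument works on any measurable state space and for any number of constraints.

*Keywords:* Optimal stopping; constraints; occupation measure; linear program; finitely additive measure; stationary rule

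2020 Mathematics Subject Classification: Primary 60G40; Secondary 60J05, 90C40

## 1. Introduction

The aim of this paper is to simplify the proof of the main theorem of Dufour and Piunovskiy [4, Theorem 5.1]. That theorem concerns a Markov chain on a Borel space, to be stopped so as to minimize one expected cost subject to bounds on finitely many others, all costs being nonnegative. It states that, if some policy meets the bounds with finite cost, then the primal linear program (PLP) over occupation measures has an optimal solution, which yields an optimal control. Linear programs for stopping had been studied earlier in [6] for finite state spaces and in [1] in continuous time. The difficulty in [4] is that solutions of the balance equation need not be σ-finite, and may be *phantoms*, generated by no control.

The proof in [4] has two parts. In the first, the state space is partitioned according to the costs and to an auxiliary potential kernel. Solutions of finite cost are shown to be σ-finite on one piece, and a policy is defined piece by piece. In the second, Schäl's compactness theorem for strategic measures [11] is transferred to occupation measures through a final topology.

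Later work has mostly addressed more general Markov decision processes. Nonnegative semicontinuous models are treated in [3]. Signed costs are treated in [5] and, under a Slater condition, in [2]; in both, an optimal policy is derived from an optimal solution of the program. The existence result in [9] again rests on compactness of strategic measures. Recent papers study nonstationary constrained models [7] and the reduction of continuous-time randomized stopping to intensities depending on time and state [12].

Our proof replaces both parts by one domination statement. Every solution of the balance equation, *even a finitely additive one*, lies above the occupation measures of a stationary rule (Theorem 3.1). The finitely additive solutions form a closed subset of a product of compact intervals, so existence follows at once. No topology on policies and no σ-finiteness argument is needed, and the costs enter only in the last few lines. Beyond basic integration and the construction of a Markov chain, we use only the theorems of Tychonoff and Radon–Nikodym, the latter for finite measures. No result of the papers above is used.

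Several ingredients are borrowed. The closest antecedent of Theorem 3.1 is the work of Dufour and Genadot [2]. They use the reference measure (3.2) below and obtain a policy by normalizing possibly infinite densities, but the variables of their program have such densities by definition. The induction in Theorem 3.1 is the usual minimal-solution argument, also found in [4, Lemma A.3]. The splitting lemma combines the classical formula for the positive part of an additive set function with the idea of a largest countably additive minorant, due to Yosida and Hewitt [13]. Extracting such a minorant from a finitely additive limit is a familiar way to find invariant measures [8], and positive parts of measures are used to build stopping times in Rost's filling scheme [10]. Our contribution is to combine these ideas so that one step removes the phantoms and supplies the compactness.

Section 2 states the problem, and Section 3 establishes the domination theorem. Section 4 gives an example, which is not needed for the proofs. The main result, Theorem 5.1, is proved in Section 5. Appendix A contains the proofs of the two lemmas.

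Throughout, $\mathbb N=\{0,1,\dots\}$ and $0\cdot\infty=0$. We fix a measurable space $(E,\mathcal E)$ and write $\mathbb F$ for the set of measurable functions $E\to[0,\infty]$. A *measure* is countably additive with values in $[0,\infty]$. For a measure $\eta$ and $u,\phi\in\mathbb F$, we write $\eta(\phi)=\int\phi\,d\eta$, and $u\eta$ is the measure with density $u$ with respect to $\eta$. For a stochastic kernel $S$, we put $S\phi(x)=\int\phi(y)S(dy\mid x)$ and $(\eta S)(\phi)=\eta(S\phi)$.

## 2. Problem formulation

### 2.1. The stopping problem

Fix a stochastic kernel $S$ and a probability measure $\nu$ on $E$. We use the weak formulation of [4].

**Definition 2.1.** A *control* $\lambda$ consists of

- a filtered probability space $(\Omega,\mathcal F,\mathrm Q,\{\mathcal F_t\}_{t\in\mathbb N})$;
- an $\{\mathcal F_t\}$-Markov chain $\{x_t\}$ with kernel $S$ and initial law $\nu$;
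- an $\{\mathcal F_t\}$-stopping time $\tau$ with values in $\mathbb N\cup\{\infty\}$.

Let $I$ be any index set with $0\notin I$. For $n\in I\cup\{0\}$, let $r_n,R_n\in\mathbb F$ and define

$$J_n(\lambda)=\mathrm E_{\mathrm Q}\Big[\sum_{t=0}^{\tau-1}r_n(x_t)+\mathbf 1_{\{\tau<\infty\}}R_n(x_\tau)\Big].$$

Given bounds $j_n\in[0,\infty]$, problem (P) is to minimize $J_0(\lambda)$ subject to $J_n(\lambda)\le j_n$ for all $n\in I$. In [4], $E$ is a Borel space, $I$ is finite, and the cost functions and bounds are finite.

**Definition 2.2.** Let $p:E\to[0,1]$ be measurable. Take a Markov chain $\{x_t\}$ with kernel $S$ and initial law $\nu$, and independent uniform variables $U_0,U_1,\dots$ on $(0,1)$, independent of the chain. The *stationary rule* $\lambda^p$ is the control with

$$\mathcal F_t=\sigma(x_s,U_s:s\le t),\qquad \tau=\inf\{t:U_t\le p(x_t)\}.$$

### 2.2. The linear program

The occupation measures of a control $\lambda$ are

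$$\mu_o^\lambda(\phi)=\sum_{t\ge0}\mathrm E_{\mathrm Q}[\phi(x_t)\mathbf 1_{\{\tau>t\}}],\qquad \mu_\tau^\lambda(\phi)=\sum_{t\ge0}\mathrm E_{\mathrm Q}[\phi(x_t)\mathbf 1_{\{\tau=t\}}].$$

Thus $J_n(\lambda)=\mu_o^\lambda(r_n)+\mu_\tau^\lambda(R_n)$. For $\lambda=\lambda^p$ we write $\mu_o^p$ and $\mu_\tau^p$.

The PLP is to minimize $\mu_o(r_0)+\mu_\tau(R_0)$ over all pairs of measures satisfying

$$\mu_o+\mu_\tau=\nu+\mu_oS, \tag{2.1}$$

$$\mu_o(r_n)+\mu_\tau(R_n)\le j_n\quad\text{for all } n\in I. \tag{2.2}$$

Such pairs are called *feasible*.

**Lemma 2.1.** (a) *The occupation measures of every control satisfy* (2.1).

(b) *Let $p:E\to[0,1]$ be measurable and let $q=1-p$. Define*

$$\eta_0=0,\qquad \eta_{t+1}=\nu+(q\eta_t)S. \tag{2.3}$$

*Then $\mu_o^p(\phi)=\lim_t\eta_t(q\phi)$ and $\mu_\tau^p(\phi)=\lim_t\eta_t(p\phi)$ for all $\phi\in\mathbb F$.*

*Proof.* See Appendix A.

## 3. Finitely additive solutions of the balance equation

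We now drop countable additivity from (2.1) and show that the new solutions cannot improve on stationary rules. No costs appear in this section.

**Definition 3.1.** A *weight* is a map $\alpha:\mathbb F\to[0,\infty]$ such that

$$\alpha(\phi+\psi)=\alpha(\phi)+\alpha(\psi),\qquad\alpha(c\phi)=c\,\alpha(\phi)$$

for all $\phi,\psi\in\mathbb F$ and $c\in[0,\infty)$. We denote by $\mathcal K$ the set of pairs of weights $(\alpha,\beta)$ such that

$$\alpha(\phi)+\beta(\phi)=\nu(\phi)+\alpha(S\phi)\quad\text{for all }\phi\in\mathbb F. \tag{3.1}$$

Every measure is a weight, so $\mathcal K$ contains all solutions of (2.1). Additivity makes a weight monotone, and $\alpha(B):=\alpha(\mathbf 1_B)$ is finitely additive on $\mathcal E$.

For a measure $\eta$ and a weight $\alpha$, the notation $\eta\le\alpha$ means that $\eta(\phi)\le\alpha(\phi)$ for all $\phi\in\mathbb F$. It suffices to check this on indicators. Indeed, it then holds for simple functions, and $\eta(\phi)$ is the supremum of $\eta(\psi)$ over simple $\psi\le\phi$, for each of which $\eta(\psi)\le\alpha(\psi)\le\alpha(\phi)$.

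**Lemma 3.1** (Splitting). *Let $m$ be a probability measure and let $\alpha,\beta$ be weights. There is a measurable $p:E\to[0,1]$ such that, for every finite measure $\eta\ll m$,*

$$\eta\le\alpha+\beta\quad\Longrightarrow\quad(1-p)\eta\le\alpha\ \text{ and }\ p\eta\le\beta.$$

*Proof.* See Appendix A.

The function $p$ is the same for all $\eta$. This is what makes the rule in the next theorem stationary.

**Theorem 3.1.** *For every $(\alpha,\beta)\in\mathcal K$ there is a stationary rule $\lambda^p$ with $\mu_o^p\le\alpha$ and $\mu_\tau^p\le\beta$.*

*Proof.* Take $p$ from Lemma 3.1, applied with

$$m=\sum_{t\ge0}2^{-t-1}\nu S^t. \tag{3.2}$$

Let $q=1-p$ and define $\eta_t$ by (2.3). Since $q\le1$, we have $\eta_t\le\sum_{s<t}\nu S^s$. Hence $\eta_t$ is finite and $\eta_t\ll m$.

We show by induction that $\eta_t\le\alpha+\beta$, which is clear for $t=0$. If it holds for $t$, then Lemma 3.1 gives

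$$q\eta_t\le\alpha,\qquad p\eta_t\le\beta. \tag{3.3}$$

Consequently, for every $\phi\in\mathbb F$,

$$\eta_{t+1}(\phi)=\nu(\phi)+(q\eta_t)(S\phi)\le\nu(\phi)+\alpha(S\phi)=\alpha(\phi)+\beta(\phi).$$

Thus (3.3) holds for all $t$. Let $t\to\infty$ and apply Lemma 2.1(b). ∎

## 4. Example

Let $E=\mathbb Z$, $\nu=\delta_0$ and $S(\cdot\mid i)=\delta_{i+1}$. Two elements of $\mathcal K$ show what Theorem 3.1 discards.

*A phantom.* The measures $\alpha=\sum_{i<0}\delta_i$ and $\beta=2\delta_0$ satisfy (2.1). No control generates them, because $\beta(E)=2$. They dominate $(0,\delta_0)$, the pair generated by stopping immediately. The discarded mass comes from states that the chain never visits.

*A limit that is not a measure.* Stopping at time $k$ generates $(\sum_{0\le i<k}\delta_i,\ \delta_k)$. Let $(\alpha,\beta)$ be a cluster point of this sequence for pointwise convergence on $\mathbb F$. Then $\alpha(\{i\})=1$ for $i\ge0$ and $\beta(\{i\})=0$ for all $i$, while $\beta(E)=1$. So $\beta$ is not countably additive. This pair dominates $(\sum_{i\ge0}\delta_i,\ 0)$, which is generated by never stopping. The discarded mass has escaped to infinity.

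## 5. Solution of the constrained problem

**Condition 5.1.** *The PLP has a feasible pair.*

By Lemma 2.1(a), this holds whenever some control satisfies the constraints of (P).

**Theorem 5.1.** *Under Condition 5.1, there is a stationary rule $\lambda^p$ that is optimal for* (P) *and whose occupation measures $(\mu_o^p,\mu_\tau^p)$ are optimal for the PLP. The two problems have the same value.*

*Proof.* By Tychonoff's theorem, $[0,\infty]^{\mathbb F}\times[0,\infty]^{\mathbb F}$ is compact in the product topology. Addition is continuous on $[0,\infty]^2$, and multiplication by a fixed $c\in[0,\infty)$ is continuous on $[0,\infty]$. Each identity in Definition 3.1 therefore defines a closed set, and each map

$$C_n(\alpha,\beta)=\alpha(r_n)+\beta(R_n)$$

is continuous. Hence

$$\mathcal K'=\{(\alpha,\beta)\in\mathcal K: C_n(\alpha,\beta)\le j_n\text{ for all }n\in I\}$$

is compact. It contains every feasible pair of the PLP, so it is nonempty. Let $(\alpha,\beta)$ minimize $C_0$ on $\mathcal K'$.

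Theorem 3.1 gives a rule $\lambda^p$ with $J_n(\lambda^p)\le C_n(\alpha,\beta)$ for all $n\in I\cup\{0\}$. In particular, $\lambda^p$ satisfies the constraints of (P). By Lemma 2.1(a), every control satisfying these constraints, including $\lambda^p$, generates a feasible pair with the same costs. Therefore

$$C_0(\alpha,\beta)\le\inf(\mathrm{PLP})\le\inf(\mathrm P)\le J_0(\lambda^p)\le C_0(\alpha,\beta).$$

Equality holds throughout, which proves the theorem. ∎

**Remark 5.1.** The hypothesis of [4, Theorem 5.1] is that some policy of an auxiliary decision process meets the constraints with finite objective. In that process, the state $y_t$ moves according to $S$ whatever the actions $a_t\in\{0,1\}$. The cost is $r_n(y_t)$ before the first action 1, $R_n(y_t)$ at that action, and zero afterwards.

Under any policy, $\{y_t\}$, the filtration of states and actions, and $\tau=\inf\{t:a_t=1\}$ form a control with the same costs path by path. So the hypothesis of [4] implies Condition 5.1 and makes the common value finite. Conversely, the stationary policy choosing action 1 with probability $p(y_t)$ gives $(\{y_t\},\tau)$ the same law as $\lambda^p$ does. Theorem 5.1 therefore contains [4, Theorem 5.1] in full. The case $I=\emptyset$ gives the unconstrained result [4, Theorem 3.2].

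## Appendix A

### A.1. Proof of Lemma 2.1

(a) Since $\{\tau\ge t+1\}=\{\tau>t\}\in\mathcal F_t$, the Markov property gives

$$\mathrm E_{\mathrm Q}[\phi(x_{t+1})\mathbf 1_{\{\tau\ge t+1\}}]=\mathrm E_{\mathrm Q}[S\phi(x_t)\mathbf 1_{\{\tau>t\}}]. \tag{A.1}$$

Sum over $t\ge0$ and add $\nu(\phi)=\mathrm E_{\mathrm Q}[\phi(x_0)]$. The left side becomes $\mu_o^\lambda(\phi)+\mu_\tau^\lambda(\phi)$, and the right side becomes $\nu(\phi)+\mu_o^\lambda(S\phi)$.

(b) Under $\lambda^p$, put $\rho_t(\phi)=\mathrm E_{\mathrm Q}[\phi(x_t)\mathbf 1_{\{\tau\ge t\}}]$. The variable $U_t$ is independent of $(x_t,\mathbf 1_{\{\tau\ge t\}})$, so

$$\mathrm E_{\mathrm Q}[\phi(x_t)\mathbf 1_{\{\tau>t\}}]=\rho_t(q\phi),\qquad \mathrm E_{\mathrm Q}[\phi(x_t)\mathbf 1_{\{\tau=t\}}]=\rho_t(p\phi). \tag{A.2}$$

We have $\rho_0=\nu$, and (A.1) and (A.2) give $\rho_{t+1}=(q\rho_t)S$. Hence $\eta_t=\sum_{s<t}\rho_s$. Summing (A.2) over $t$ proves the claim. ∎

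### A.2. Proof of Lemma 3.1

*Step 1: choice of $p$.* Let $\mathcal U=\{u\in\mathbb F:um\le\alpha\}$. This set contains $0$ and, by monotone convergence, is closed under increasing limits. It is also closed under pairwise maxima: for $u,v\in\mathcal U$ and $B\in\mathcal E$,

$$\int_B(u\vee v)\,dm\le\alpha(B\cap\{u\ge v\})+\alpha(B\cap\{u<v\})=\alpha(B).$$

Choose $u_k\in\mathcal U$ with $m(e^{-u_k})\to\inf_{u\in\mathcal U}m(e^{-u})$, and set $f=\sup_ku_k$. Then $f\in\mathcal U$ and $f$ attains the infimum. Comparing $f$ with $u\vee f$ shows that $u\le f$ $m$-a.e. for every $u\in\mathcal U$.

In the same way, there is $g\in\mathbb F$ with $gm\le\beta$ such that $vm\le\beta$ implies $v\le g$ $m$-a.e. Define

$$p=\begin{cases}g/(f+g)&\text{if }0<f+g<\infty,\\ 0&\text{if }f=\infty,\\ 1&\text{otherwise.}\end{cases}$$

The last case means $f=g=0$ or $f<g=\infty$. In each case, at every point of $E$,

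$$0\le u<\infty\ \text{ and }\ u\le f+g\quad\Longrightarrow\quad(1-p)u\le f\ \text{ and }\ pu\le g. \tag{A.3}$$

*Step 2: splitting $\eta$.* Let $\eta\ll m$ be finite with $\eta\le\alpha+\beta$. For $B\in\mathcal E$, put

$$\gamma(B)=\sup\{\eta(C)-\alpha(C):C\in\mathcal E,\ C\subset B\}.$$

The differences lie in $[-\infty,\infty)$, because $\eta$ is finite. We have

$$0\le\gamma(B)\le\eta(B),\qquad\gamma(B)\le\beta(B),\qquad\eta(B)-\gamma(B)\le\alpha(B). \tag{A.4}$$

The first assertion follows by taking $C=\emptyset$ and from $\alpha\ge0$. The second follows from $\eta(C)-\alpha(C)\le\beta(C)\le\beta(B)$. The third follows by taking $C=B$.

If $B_1$ and $B_2$ are disjoint, the measurable subsets of $B_1\cup B_2$ are exactly the unions $C_1\cup C_2$ with measurable $C_i\subset B_i$. Since $\eta-\alpha$ is finitely additive, so is $\gamma$. If $B_k\downarrow\emptyset$, then $\gamma(B_k)\le\eta(B_k)\to0$. Hence $\gamma$ is a finite measure.

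By the Radon–Nikodym theorem, $\eta=um$ and $\gamma=vm$ with $0\le v\le u<\infty$. By (A.4), $vm\le\beta$ and $(u-v)m\le\alpha$. Step 1 gives $v\le g$ and $u-v\le f$, so $u\le f+g$ $m$-a.e. Now (A.3) yields

$$(1-p)\eta\le fm\le\alpha,\qquad p\eta\le gm\le\beta.\qquad∎$$

## References

[1] Cho, M. J. and Stockbridge, R. H. (2002). Linear programming formulation for optimal stopping problems. *SIAM J. Control Optim.* **40**, 1965–1982.

[2] Dufour, F. and Genadot, A. (2020). A convex programming approach for discrete-time Markov decision processes under the expected total reward criterion. *SIAM J. Control Optim.* **58**. arXiv:1903.08853.

[3] Dufour, F., Horiguchi, M. and Piunovskiy, A. B. (2012). The expected total cost criterion for Markov decision processes under constraints: a convex analytic approach. *Adv. Appl. Prob.* **44**, 774–793.

[4] Dufour, F. and Piunovskiy, A. B. (2010). Multiobjective stopping problem for discrete-time Markov processes: convex analytic approach. *J. Appl. Prob.* **47**, 947–966.

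[5] Dufour, F. and Piunovskiy, A. B. (2013). The expected total cost criterion for Markov decision processes under constraints. *Adv. Appl. Prob.* **45**, 837–859.

[6] Horiguchi, M. (2001). Stopped Markov decision processes with multiple constraints. *Math. Meth. Operat. Res.* **54**, 455–469.

[7] López-Caro, Á., Jonsson, A. and Calvo-Fullana, M. (2026). A convex analytic theory for nonstationary constrained Markov decision processes with Borel spaces. Preprint, arXiv:2612.38091.

[8] Neveu, J. (1967). Existence of bounded invariant measures in ergodic theory. In *Proc. Fifth Berkeley Symp. Math. Statist. Prob.*, Vol. II, Part 2, University of California Press, pp. 461–472.

[9] Piunovskiy, A. and Zhang, Y. (2024). Extreme occupation measures in Markov decision processes with an absorbing state. *SIAM J. Control Optim.* **62**, 65–90.

[10] Rost, H. (1971). Markoff-Ketten bei sich füllenden Löchern im Zustandsraum. *Ann. Inst. Fourier* **21**, 253–270.

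[11] Schäl, M. (1975). On dynamic programming: compactness of the space of policies. *Stoch. Process. Appl.* **3**, 345–364.

[12] Sokolov, K. O. (2026). Markovization of randomized stopping times. Preprint, arXiv:2609.24652.

[13] Yosida, K. and Hewitt, E. (1952). Finitely additive measures. *Trans. Amer. Math. Soc.* **72**, 46–66.
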